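\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bO}{\bm\Omega}

\begin{document}
\title{\large\textsc{Factor-Augmented Regressions with Irrelevant Weaker Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regressions are often augmented with only the strongest factors of a panel. Suppose that the outcome depends on the first $k$ of $r$ factors, whose loadings have strengths $N^{\alpha_1}\ge\dots\ge N^{\alpha_r}$. This paper finds the minimax rate for the coefficient on the observed regressors when $r$ is fixed, $\alpha_k\ge 1/2$, and $T$ grows as a power of $N$. The data are stationary and mixing, and the factors may be correlated. The idiosyncratic errors have an unknown bounded covariance matrix and are uncorrelated with the variables in the regression. The rate depends, not monotonically, on the factors that are \emph{absent} from the regression. No estimator is root-$T$ consistent if one of their exponents lies in an explicit window, which is $(\alpha_k-1/2,\,1-\alpha_k)$ when $T\asymp N$ and the loadings are orthogonal. For $T\asymp N$, root-$T$ estimation at all strengths of the other factors thus requires $\alpha_k\ge3/4$ instead of $\alpha_k>1/2$, and requires $\alpha_k=1$ without orthogonality. The rate is attained without knowing the strengths of the other factors, even if some are below the spectral detection threshold.
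\end{abstract}

JEL Classification: C13, C38

Keywords: weak factors, generated regressors, minimax rates, partial identification.

\section{Introduction}

Since Stock and Watson (2002), it has been routine to extract a few principal components (PC) from a panel of $N$ series over $T$ periods and to use them as controls in a regression. Bai and Ng (2006) show that with strong factors the first step can be ignored if $\sqrt T/N\to0$. Bai and Ng (2023) let the squared loadings of the $l$-th factor sum to order $N^{\alpha_l}$, where $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. For a common exponent $\alpha$, they obtain standard inference under conditions that include $\alpha>1/2$ and $\sqrt T/N^\alpha\to0$. In their Section 5.1 they remark, without proof, that a regression on the $k$ strongest factors will need $\alpha_k>1/2$ and $\sqrt T/N^{\alpha_k}\to0$. These two conditions do not involve the other $r-k$ factors. If they were sufficient, a researcher could disregard the weak end of the spectrum, about which the least is known.

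This paper shows that they are not sufficient for any estimator, and determines what can be achieved instead. We study the most favorable case, in which the weaker factors are irrelevant: they have zero coefficients and are uncorrelated with the regression error. They matter nonetheless. If a weaker factor is left out, it contaminates the estimates of the stronger ones. If it is put in, it brings its own estimation error. For a factor of intermediate strength both effects are large, and we prove that there is no third option.

Take $T\asymp N$, one relevant factor with $\alpha_1=0.6$, one irrelevant factor, and exactly orthogonal loadings. The coefficient on an observed regressor can be estimated at rate $T^{-1/2}$ if $\alpha_2\le0.1$ or $\alpha_2\ge0.4$. At $\alpha_2=0.2$ the best rate is $T^{-0.4}$, even for independent Gaussian observations.

The main result is the exact minimax rate, given in (\ref{eq:rho}) below, for all exponents with $\alpha_k\ge1/2$, all polynomial relations between $N$ and $T$, and all bounds on the angle between the relevant and the irrelevant loadings. The upper and lower bounds agree up to constants. The consequences extend to pervasive factors. When $\alpha_k=1$, the familiar range $T=o(N^2)$ shrinks to $T=O(N^{4/3})$ if the panel may contain an irrelevant factor of any strength with orthogonal loadings, and to $T=O(N)$ if orthogonality is dropped.

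Section 2 states the model and the rate. Section 3 proves the lower bound and Section 4 the upper bounds. Section 5 derives the conditions for root-$T$ estimation and relates them to earlier work. Two longer proofs are in the Appendix.

Matrices are in bold. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{sp}$ for the spectral norm, and $\|\xi\|_2^2=E\|\xi\|^2$. The constant $C$ may change between lines and does not depend on $N$, $T$ or the distribution in the class. We write $a\asymp b$ if $a/b$ is bounded above and away from zero.

\section{The Econometric Setup}

We observe $X_t\in\mathbb R^N$ and $Z_t=(W_t',y_t)'\in\mathbb R^{d+1}$ for $t=1,\dots,T$, where
\begin{equation}\label{eq:model}
X_t=\bL F_t+e_t,\qquad y_t=\sum_{l=1}^k\gamma_lF_{lt}+\beta'W_t+\epsilon_t .
\end{equation}
All variables have mean zero, $F_t$ has $r\ge k\ge1$ elements, and any forecast horizon is absorbed in the dating of $y_t$. The target is $\beta$, which involves no rotation matrix. The integers $d,k,r$ are fixed. We put $\lambda_l=N^{\alpha_l}$ and $\lambda_{r+1}=0$, and maintain throughout that
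\begin{equation}\label{eq:regime}
1\ge\alpha_1\ge\dots\ge\alpha_r>0,\qquad \alpha_k\ge1/2,\qquad T\asymp N^\tau\ \text{ for some }\tau>0 .
\end{equation}
Let $\Lambda^{(l)}$ be the $l$-th column of the nonrandom matrix $\bL$, and let $\bm B_N=\diag(\lambda_1^{1/2},\dots,\lambda_r^{1/2})$. Fix a constant $M$, sufficiently large in terms of $r$ and $d$, and a sequence $\kappa=\kappa_N\in[0,1]$.

\paragraph{Assumption A:}
\begin{itemize}
\item[i.] The entries of $\bL$ are bounded by $M$, and the eigenvalues of $\bm B_N^{-1}\bL'\bL\bm B_N^{-1}$ lie in $[1/M,M]$.
\item[ii.] $|\Lambda^{(i)\prime}\Lambda^{(l)}|\le\kappa\|\Lambda^{(i)}\|\|\Lambda^{(l)}\|$ for $i\le k<l$.
\item[iii.] The eigenvalues of $\Var((F_t',Z_t')')$ and of $\bS_e=\Var(e_t)$ lie in $[1/M,M]$.
\item[iv.] $e_t$ is uncorrelated with $(F_t,Z_t)$, and $\epsilon_t$ is uncorrelated with $(F_t,W_t)$.
\end{itemize}

\paragraph{Assumption B:} The process $(X_t,Z_t,F_t)$ is strictly stationary.
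\begin{itemize}
\item[i.] For any two linear combinations $a_t,b_t$ of its elements and any $n\le T$,
\[\Var\Big(\frac1n\sum_{t=1}^na_tb_t\Big)\le \frac Mn\|a_t\|_2^2\|b_t\|_2^2 .\]
\item[ii.] For given sequences $q_T=o(T)$ and $b_T\to0$, and every $t$, the joint law of the observations up to $t$ and those from $t+q_T$ on is within $b_T$ in total variation of the product of the two marginal laws.
\end{itemize}

Denote by $\mathcal P$ the class of models that satisfy (\ref{eq:model}) and Assumptions A and B. The value $\kappa=0$ makes the two groups of loadings orthogonal, and $\kappa=1$ leaves A.ii vacuous. The diagonal limit assumed by Bai and Ng (2023) implies A.ii with some $\kappa\to0$. As in their framework, $\bS_F=\Var(F_t)$ need not be diagonal. Assumptions A.iv and B are not implied by their high-level conditions. Imposing them strengthens the lower bound and restricts only the upper bounds. Independent Gaussian observations satisfy Assumption B.

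\subsection{Two Costs}

Let $\omega=\sqrt{N/T}$, the order of the spectral detection threshold (see Cai, Ma and Wu, 2015). Define
\[
c_j=\kappa\sqrt{\frac{\lambda_j}{\lambda_k}}+\frac{\lambda_j}{\lambda_k},\qquad
\Pi_j=\prod_{l=k+1}^j\Big(1+\frac{\omega}{\lambda_l}\Big),\qquad
A_j=\frac1{\sqrt{\lambda_k\lambda_j}}+\frac{\Pi_j}{\sqrt T},
\]
so that $c_{r+1}=0$ and $\Pi_k=1$. It will turn out that $c_j$ is the cost of ignoring factors $j,\dots,r$, and $A_j$ is the cost of adjusting for factors $1,\dots,j$. The minimax rate is
\begin{equation}\label{eq:rho}
\rho=\min_{k\le j\le r}\max\{A_j,c_{j+1}\}=\max\Big\{A_k,\ \max_{k<j\le r}\min\{A_j,c_j\}\Big\}.
\end{equation}
To verify the equality, note that $A_j$ increases and $c_j$ decreases in $j$, so the middle expression is at least the right one. For the converse, take the largest $j$ for which $A_j$ does not exceed the right expression. Then neither does $c_{j+1}$.

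Under the condition $N^{1-\alpha_r}/T\to0$ of Bai and Ng (2023), the products $\Pi_j$ are bounded. We do not impose that condition. By (\ref{eq:regime}),
\begin{equation}\label{eq:small}
\omega/\lambda_k\le T^{-1/2}.
\end{equation}

\subsection{Useful Population Bounds}

Let $\bS=\Var(X_t)$ have eigenvalues $\ell_1\ge\dots\ge\ell_N$ and orthonormal eigenvectors $v_l$. The standardized population components are $\phi_l=v_l'X_t/\sqrt{\ell_l}$. Dropping time subscripts, put $u=y-\beta'W$, $u_l=E(u\phi_l)$, $w_l=E(W\phi_l)$ and $z_l=E(Z\phi_l)$. For a polynomial $p$, define
\[
\bO(p)=p(0)E(ZZ')+\sum_{l=1}^N\{p(\ell_l)-p(0)\}z_lz_l',\qquad \psi(p)=\bO_{Wy}(p)-\bO_{WW}(p)\beta ,
\]
where the subscripts select blocks. The map $\bO$ is linear, and $\bO(x^q)=\bm\Gamma'\bS^{q-1}\bm\Gamma$ for $q\ge1$, with $\bm\Gamma=E(XZ')$. When $p(0)=1$, a zero of $p$ at $\ell_l$ partials out the $l$-th component.

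\begin{lemma}\label{lem:pop}
Let Assumption A hold for some $\lambda_1\ge\dots\ge\lambda_r\ge2M^3$, and let $k\le j\le r$.
\begin{itemize}
\item[i.] $\lambda_l/M^2\le\ell_l\le C\lambda_l$ for $l\le r$, $\ell_{r+1}\le M$, and $\sum_{l>j}\ell_l\|w_l\|^2\le C(\lambda_{j+1}+\lambda_j^{-1})$.
\item[ii.] $u=f+\epsilon-a'e+\Delta$, where $f$ is in the span of $\phi_1,\dots,\phi_j$, $\|a\|\le C\lambda_k^{-1/2}$, and $\|\Delta\|_2\le C\{c_{j+1}+(\lambda_k\lambda_j)^{-1/2}\}$.
\item[iii.] $|u_l|\le C\{c_l+(\lambda_k\lambda_l)^{-1/2}\}$ for $l\le r$.
\item[iv.] Let $\sigma\in[\ell_{j+1},\ell_j]$, and let $p$ be a product of a bounded number of terms $1-x/x_i$ with $x_i\ge\sigma$. Then
\[\Big\|\psi(p)-\sum_{l\le j}p(\ell_l)u_lw_l\Big\|\le C\{c_{j+1}+(\lambda_k\sigma)^{-1/2}\}.\]
If $p$ also vanishes at $\ell_1,\dots,\ell_j$, then $\bO_{WW}(p)\succeq\bm I_d/M$.
\end{itemize}
\end{lemma}

\paragraph{Proof:} (i) The eigenvalue bounds follow from Weyl's inequality. Let $\bm Q_j$ project on the orthogonal complement of $v_1,\dots,v_j$. The sum in (i) equals $\|\bm Q_j\bL E(FW')\|^2$. Since $\bL\bS_F\bL'\preceq\bS$,
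\begin{equation}\label{eq:QL}
\|\bm Q_j\bL\|^2\le C\ell_{j+1},
\end{equation}
which settles $j<r$. For $j=r$, the identity $\bm Q_r\bL\bS_F=\bm Q_r(\bS-\bS_e)\bL(\bL'\bL)^{-1}$ gives $\|\bm Q_r\bL\|^2\le C/\lambda_r$.

(ii) Let $a=\sum_{l\le j}s_l\Lambda^{(l)}/\sqrt{\lambda_l}$ solve $a'\Lambda^{(l)}=\gamma_l$ for $l\le k$ and $a'\Lambda^{(l)}=0$ for $k<l\le j$. The coefficients $\gamma$ and $\beta$ are bounded by A.iii, so A.i gives $\|s\|+\|a\|\le C\lambda_k^{-1/2}$. The last $j-k$ equations and A.ii give $|s_l|\le C\kappa\lambda_k^{-1/2}$ for $k<l\le j$. Hence $|a'\Lambda^{(l)}|\le C\kappa\sqrt{\lambda_l/\lambda_k}$ for $l>j$. The decomposition holds with
\[f=a'(\bm I-\bm Q_j)X,\qquad \Delta=a'\bm Q_jX-\sum_{l>j}a'\Lambda^{(l)}F_l .\]
The last sum has norm at most $Cc_{j+1}$. By (\ref{eq:QL}),
\[\|a'\bm Q_jX\|_2\le\sqrt{\ell_{j+1}}\,\|\bm Q_ja\|\le C\ell_{j+1}\{\lambda_k^{-1}+\kappa(\lambda_k\lambda_j)^{-1/2}\}.\]
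This is at most $Cc_{j+1}$ if $j<r$, and at most $C(\lambda_k\lambda_r)^{-1/2}$ if $j=r$.

(iii) For $l\le k$ we have $c_l\ge1$. For $l>k$, use (ii) with $j=l-1$ together with $E(a'e\,\phi_l)=a'\bS_ev_l/\sqrt{\ell_l}$.

(iv) The vector to be bounded is $E(\tilde Wu)$, where
\[\tilde W=W-\sum_{l\le j}w_l\phi_l-\sum_{l>j}\{1-p(\ell_l)\}w_l\phi_l=W-\bm b'X .\]
On $[0,\sigma]$ we have $0\le p\le1$ and $1-p(x)\le Cx/\sigma$. Thus $\|\tilde W\|_2\le C$ and $\|\bm b\|^2\le C/\sigma$. As $\tilde W$ is uncorrelated with $f$ and $\epsilon$, part (ii) gives $E(\tilde Wu)=\bm b'\bS_ea+E(\tilde W\Delta)$, and the bound follows. Under the last condition, $p(\ell_l)\ge0$ for every $l$. Then $\bO_{WW}(p)$ dominates the residual variance of the projection of $W$ on $X$. By A.iv, this dominates the residual variance of the projection on $F$, which is at least $\bm I_d/M$. $\Box$

\section{Lower Bounds}

All examples in this section are Gaussian and independent over time, and $d=1$. Further regressors can be added as independent noise. Form $r+1$ disjoint groups of $N_0=\lfloor N/(r+1)\rfloor$ series, and write
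\begin{equation}\label{eq:base}
X=\sum_{l=1}^r\sqrt{\lambda_l}\,\iota_lG_l+e
\end{equation}
with orthonormal vectors $\iota_l$. Unless stated otherwise, $\iota_l$ is constant on group $l$ and zero elsewhere, $\bS_e=\bm I$, and $G_l$ is standard normal and independent of the other factors and of $Z$. The error $e$ is always independent of $(G,Z)$, and $\varepsilon$ denotes a small positive constant.

\subsection{Tilting the Last Relevant Factor}

The first step shows that a coefficient of order $c_j$ on a weaker factor is compatible with that factor being irrelevant.

\begin{lemma}\label{lem:tilt}
Suppose that the entries of $\sqrt{\lambda_l}\,\iota_l$ in (\ref{eq:base}) are bounded by a constant depending only on $r$. Let $j>k$, and let $t=(t_{k+1},\dots,t_j)'$ satisfy $\|t\|\le\varepsilon c_j$. For small $\varepsilon$ we can write $X=\bL F+e$, where $\bL$ satisfies A.i and A.ii, $F=\bm HG$ with $\|\bm H-\bm I\|\le C\varepsilon$, and $F_k=G_k+\sum_{l=k+1}^jt_lG_l$.
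\end{lemma}

\paragraph{Proof:} Leave the factors outside $\{k,\dots,j\}$ and their loadings as they are. For $k<l\le j$ and a vector $\varrho$ to be chosen, set
\[
F_l=G_l-\varrho_lF_k,\qquad \Lambda^{(l)}=\sqrt{\lambda_l}\,\iota_l-t_l\sqrt{\lambda_k}\,\iota_k,\qquad
\Lambda^{(k)}=\sqrt{\lambda_k}\,\iota_k+\sum_{l=k+1}^j\varrho_l\Lambda^{(l)} .
\]
The common component is unchanged. If $\kappa\ge\sqrt{\lambda_j/\lambda_k}$, take $\varrho=0$. The cosine between $\Lambda^{(k)}$ and $\Lambda^{(l)}$ is then at most $|t_l|\sqrt{\lambda_k/\lambda_l}\le2\varepsilon\kappa$ in absolute value. Otherwise $\|t\|\le2\varepsilon\lambda_j/\lambda_k$. With $\bm D=\diag(\lambda_{k+1},\dots,\lambda_j)$, take
\[\varrho=\lambda_k(\bm D+\lambda_ktt')^{-1}t=\frac{\lambda_k\bm D^{-1}t}{1+\lambda_kt'\bm D^{-1}t}.\]
Then $\|\varrho\|\le2\varepsilon$, and $\Lambda^{(k)\prime}\Lambda^{(l)}=0$ for $k<l\le j$. In both cases the remaining inner products in A.ii are zero, the entries of $\bL$ stay bounded, and $\|\Lambda^{(l)}/\sqrt{\lambda_l}-\iota_l\|\le C\varepsilon$ for all $l$. $\Box$

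\subsection{Cross-Sectionally Correlated Errors}

Fix $j>k$. For $0\le h\le\frac\varepsilon2\min\{c_j,(\lambda_k\lambda_j)^{-1/2}\}$, let
\[
\Var\begin{pmatrix}G_k\\G_j\\W\\y\end{pmatrix}=\begin{pmatrix}1&h&0&1\\h&1&1&0\\0&1&2&0\\1&0&0&2\end{pmatrix},\qquad
\bS_e=\bm I-h\sqrt{\lambda_k\lambda_j}\,(\iota_k\iota_j'+\iota_j\iota_k').
\]
The two appearances of $h$ cancel in $\Var(X)$, so the law of $(X,W,y)$ does not depend on $h$. The normal equations show that the projection of $y$ on $(G,W)$ is
\[\frac{G_k-2hG_j}{1-2h^2}+\frac{h}{1-2h^2}\,W .\]
By Lemma \ref{lem:tilt}, this is a model in $\mathcal P$ with $F_k=G_k-2hG_j$ and $\beta=h/(1-2h^2)$. Hence observationally equivalent models have slopes that differ by a multiple of
\begin{equation}\label{eq:lb1}
\min\{c_j,(\lambda_k\lambda_j)^{-1/2}\}.
\end{equation}
The absolute row sums of $\bS_e$ are at most two, so the errors are weakly correlated in the usual sense. This accounts for the rate $T^{-0.4}$ in the Introduction.

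A similar argument gives $1/\lambda_k$. Let $G_k,W,y$ have variances $1+h,2,2$ and all covariances equal to one, and let $\bS_e=\bm I-h\lambda_k\iota_k\iota_k'$ for $0\le h\le\varepsilon/\lambda_k$. Again the law of the data is free of $h$, while $\beta=h/(1+2h)$.

\subsection{Factors Below the Detection Threshold}

The term $\Pi_j/\sqrt T$ arises even when $\bS_e=\bm I$. We link the weakest factors in a chain, attach $W$ to one end, and perturb $y$ at the other. Each link reduces the information that passes between them. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:chain}
Fix $m\ge1$. Let $d_1\ge\dots\ge d_m\ge1$ and $\theta_l=d_l\sqrt{T/N_0}$, with $\theta_1=O(N^{-c})$ for some $c>0$. Let $\xi_0,\dots,\xi_m,\epsilon\in\mathbb R^T$ and $\bm E\in\mathbb R^{T\times N_0}$ have independent standard normal entries, and let $(o_1,\dots,o_m)$ be an independent uniformly distributed orthonormal system in $\mathbb R^{N_0}$. Denote by $\mathcal L_h$ the joint law of
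\[\xi_0,\qquad \eta=h\xi_m+\epsilon,\qquad \bm Y=\sum_{l=1}^m\sqrt{d_l}\,(\xi_{l-1}+\xi_l)o_l'+\bm E .\]
There is $\varepsilon_0>0$ such that, if $|h|\sqrt T\,\theta_1\cdots\theta_m\le\varepsilon_0$ and $h=o(T^{-1/4})$, the total variation distance between $\mathcal L_h$ and $\mathcal L_0$ is eventually at most $1/4$.
\end{lemma}

Fix $j>k$, and let $m$ be the number of $l\le j$ with $\alpha_l<(1-\tau)/2$. These indices are $j-m+1,\dots,j$, and all exceed $k$. Suppose that $m\ge1$, and put $d_l=\lambda_{j-m+l}$. Then $\theta_1\cdots\theta_m\asymp1/\Pi_j$. Let $\iota_{j-m+l}$ equal $o_l$ on group $r+1$ and zero elsewhere. At each date, set
\[G_{j-m+l}=\xi_{l-1}+\xi_l,\qquad W=\xi_0,\qquad y=G_k+h\xi_m+\epsilon ,\]
with $G_k$ independent of the $\xi_l$ and $\epsilon$. Let $h$ be zero or a small multiple of
\begin{equation}\label{eq:lb2}
\min\{c_j,\Pi_j/\sqrt T\}.
\end{equation}
The entries of the $o_l$ are uniformly $O_p(\sqrt{\log N/N})$ and $d_1\le\sqrt N$, so the loadings are bounded with probability tending to one. Also,
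\[\xi_m=(-1)^mW+\sum_{l=1}^m(-1)^{m-l}G_{j-m+l}.\]
By Lemma \ref{lem:tilt}, each realization with bounded loadings is a model in $\mathcal P$ with $\beta=(-1)^mh$.

The data are a function of $(\xi_0,\eta,\bm Y)$ and of independent variables whose law is free of $h$. Since $\lambda_j=o(\omega)$, (\ref{eq:small}) gives $c_j\le2\sqrt{\lambda_j/\lambda_k}=o(T^{-1/4})$. Lemma \ref{lem:chain} therefore shows that the two mixtures over the loadings are within $1/4$ in total variation. Collecting the examples gives the first half of the main result.

\begin{proposition}\label{prop:lower}
Under (\ref{eq:regime}), there is $c_0>0$ such that
\[\liminf_{N\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P}P\big(\|\hat\beta-\beta\|\ge c_0\rho\big)\ge1/3 ,\]
where the infimum is over all estimators. This remains true if $\mathcal P$ is restricted to independent Gaussian observations for which $\bS_e$ has absolute row sums at most two.
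\end{proposition}

\paragraph{Proof:} Suppose that two priors give $\mathcal P$ mass tending to one, fix $\beta$ at values a distance $D$ apart, and induce laws of the data within $1/4$ in total variation. Then any estimator errs by at least $D/2$ with probability at least $3/8-o(1)$ at some $P\in\mathcal P$. We have such pairs for (\ref{eq:lb1}), for $1/\lambda_k$, and for (\ref{eq:lb2}) when $m\ge1$. A pair for $T^{-1/2}$ is $y=\beta W+\epsilon$ with $\beta\in\{0,\varepsilon T^{-1/2}\}$, where $W$ and $\epsilon$ are independent standard normal and independent of $X$. It also covers (\ref{eq:lb2}) when $m=0$, since $\Pi_j$ is then bounded. By the second expression in (\ref{eq:rho}), the largest of these finitely many quantities is at least $\rho/2$. $\Box$

\section{Upper Bounds}

\subsection{Principal Components}

In long panels the usual two-step estimator is rate optimal, provided that the number of components is chosen to balance the two costs. That number may be neither $k$ nor $r$. Let $\bm X,\bm F,\bm W,\bm e$ stack the observations by rows, and in this subsection let $u,\epsilon$ be $T$-vectors. Let $\tilde\beta_j$ be the coefficient on $W_t$ in the least squares regression of $y_t$ on $W_t$ and the first $j$ sample components.

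\begin{proposition}\label{prop:pc}
Suppose that (\ref{eq:regime}) holds with $\tau\ge1$, along with Assumptions A and B. Suppose also that $\|\bm e\|_{sp}^2=O_p(T)$ and $E(\epsilon\epsilon'|\bm X,\bm W)\preceq M\bm I_T$. Then $\tilde\beta_j-\beta=O_p(A_j+c_{j+1})$ for $k\le j\le r$. In particular, the $j$ that minimizes (\ref{eq:rho}) gives the rate $\rho$.
\end{proposition}

\paragraph{Proof:} Let $\hat\ell_l$ and $\hat{\bm Q}_j$ be computed from $\bm X'\bm X/T$. By B.i and Weyl's inequality, $1/\hat\ell_j=O_p(1/\lambda_j)$ and $\hat\ell_{j+1}=O_p(1+\lambda_{j+1})$. From $\bm F\bL'\hat{\bm Q}_j=(\bm X-\bm e)\hat{\bm Q}_j$ we get $\|\hat{\bm Q}_j\bL\|^2=O_p(1+\lambda_{j+1})$. The proof of Lemma \ref{lem:pop}(ii), with the same $a$, now gives $u=f+\epsilon-\bm ea+\Delta$. Here $f$ is in the span of the first $j$ sample components, and $\|\Delta\|/\sqrt T=O_p(A_j+c_{j+1})$.

Let $\tilde{\bm W}=\bm W-\bm X\hat{\bm b}$ be the residual of $\bm W$ on these components, with $\hat{\bm b}$ in the span of the first $j$ eigenvectors. Then $\|\hat{\bm b}\|=O_p(\lambda_j^{-1/2})$, so $\|\bm e\hat{\bm b}\|=o_p(\sqrt T)$ and $\|\bL'\hat{\bm b}\|=O_p(1)$. Since $\tilde{\bm W}=\bm W-\bm F\bL'\hat{\bm b}-\bm e\hat{\bm b}$, A.iii implies $(\tilde{\bm W}'\tilde{\bm W}/T)^{-1}=O_p(1)$. Finally, $\tilde\beta_j-\beta=(\tilde{\bm W}'\tilde{\bm W})^{-1}\tilde{\bm W}'u$, and
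\[
\frac{\tilde{\bm W}'u}T=\frac{\tilde{\bm W}'\epsilon}T-\frac{(\bm W-\bm F\bL'\hat{\bm b})'\bm ea}T+\frac{\hat{\bm b}'\bm e'\bm ea}T+\frac{\tilde{\bm W}'\Delta}T .
\]
The first two terms are $O_p(T^{-1/2})$, the second by A.iv and B.i. The third is $O_p((\lambda_k\lambda_j)^{-1/2})$ and the fourth is $O_p(A_j+c_{j+1})$. $\Box$

\subsection{The General Case}

We now allow any $\tau$ and do not assume that the other strengths are known. The estimator serves to show that Proposition \ref{prop:lower} is exact, and is not meant for computation.

Let $\bar r\ge r$ be a known bound. Let $\bar{\mathcal P}$ be the union of the classes $\mathcal P$ with the given $k,\lambda_k,\kappa,M$, over all $r\le\bar r$ and all values of the other strengths with $N\ge\lambda_1\ge\dots\ge\lambda_r\ge2M^3$. Each $P\in\bar{\mathcal P}$ carries its own slope $\beta(P)$ and rate $\rho(P)$.

For the integer $L$ given in Lemma \ref{lem:var} below, take $L+1$ blocks of $n=\lfloor T/(2L+2)\rfloor$ consecutive dates, separated by $n$ unused dates. Let $\hat\bS_i$ and $\hat{\bm\Gamma}_i$ be the averages of $X_tX_t'$ and $X_tZ_t'$ over block $i$. Let the vector $\hat\mu$, of fixed dimension $D_\mu$, stack the average of $Z_tZ_t'$ over block $L+1$ and the matrices
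\[\hat{\bm\Gamma}_{L+1}'\hat\bS_{i_q}\cdots\hat\bS_{i_2}\hat{\bm\Gamma}_{i_1},\qquad q\ge1,\quad1\le i_1<\dots<i_q\le L .\]
Write $\mu_P$ for the mean of $\hat\mu$ and $s_P(t)$ for the standard deviation of $t'\hat\mu$, both computed as if the blocks were independent. The displayed matrix then has mean $\bO(x^q)$.

The strong factors make each of these matrices very noisy. The next lemma, proved in the Appendix, shows that suitable combinations are much less so.

\begin{lemma}\label{lem:var}
There is an integer $L$, depending only on $\bar r$ and $\tau$, such that the following holds for large $N$. Let $P,P^*\in\bar{\mathcal P}$ and $\bar\omega\ge\max\{\omega,2M\}$. There is a polynomial $\chi$ of degree at most $L$, with $\chi(0)=1$ and all zeros in $[\bar\omega,\infty)$, that has this property. For any $q\le4\bar r+1$ and $x_1,\dots,x_q\in[1,\infty]$, put
\[p(x)=\chi(x)^{q+1}\prod_{i=1}^q(1-x/x_i).\]
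Then each entry of $\bO(p)$ equals $t'\mu_P$ under $P$ and $t'\mu_{P^*}$ under $P^*$, for a common $t$ with
\[\|t\|_1\le C,\qquad s_P(t)+s_{P^*}(t)\le\frac C{\sqrt T}\prod_{i=1}^q\Big(1+\frac{\bar\omega}{x_i}\Big).\]
\end{lemma}

Fix $\delta\in(0,1)$, and let $\tilde\mu$ be $\hat\mu$ rounded to multiples of $1/T$. Call $P\in\bar{\mathcal P}$ \emph{compatible} if
\[|t'(\tilde\mu-\mu_P)|\le\sqrt{2D_\mu/\delta}\;s_P(t)+\|t\|_1/T\qquad\text{for all }t .\]
Choose a compatible model whose $\rho$ is at most twice the infimum over compatible models, and let $\hat\beta$ be its slope. If there is none, put $\hat\beta=0$. The rounding makes $\hat\beta$ measurable.

\begin{proposition}\label{prop:upper}
Under (\ref{eq:regime}), for each $\delta\in(0,1)$ there is $C$ such that
\[\limsup_{N\to\infty}\ \sup_{P\in\mathcal P}P\big(\|\hat\beta-\beta\|>C\rho\big)\le\delta .\]
The estimator uses $\delta$, $\bar r$ and the constants defining $\bar{\mathcal P}$, but not $r$ or the exponents $\alpha_l$, $l\ne k$.
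\end{proposition}

\paragraph{Proof:} By repeated use of B.ii, as in Yu (1994), the blocks are eventually within $Lb_T$ in total variation of independent blocks. With independent blocks, the squared Mahalanobis distance from $\hat\mu$ to $\mu_P$ has mean at most $D_\mu$. Hence the true model is compatible with probability at least $1-\delta/2-Lb_T$. It remains to prove that any two compatible models satisfy
\begin{equation}\label{eq:modulus}
\|\beta-\beta^*\|\le C(\rho+\rho^*),
\end{equation}
where an asterisk marks the quantities of the second model.

Let $j$ and $j^*$ attain the minima in (\ref{eq:rho}). By symmetry we may assume that $\sigma:=\ell^*_{j^*}\le\ell_j$. Since $\sigma\ge2M$, the number $i$ of eigenvalues $\ell_l\ge\sigma$ satisfies $j\le i\le r$. Apply Lemma \ref{lem:var} with $\bar\omega=\max\{\omega,\sigma\}$. For $x_1,\dots,x_q$ take $\ell_1^*,\dots,\ell^*_{j^*}$ and those $\ell_l$ that are at least $\bar\omega$. Then $q\le2\bar r$, all zeros of $p$ are at least $\sigma$, and the product in the variance bound is at most $C\Pi^*$, where $\Pi^*=\Pi^*_{j^*}\le\sqrt T\rho^*$.

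The lemma also applies to $p^2$ and to $(1-x/\bar\omega)p^2$. To see this, list each of $x_1,\dots,x_q$ twice and add $\infty$ or $\bar\omega$. The difference of these two polynomials is $xp^2/\bar\omega$. Compatibility therefore yields
\begin{equation}\label{eq:close}
\|\bO(p)-\bO^*(p)\|\le C\rho^*,\qquad \|\bO(xp^2)-\bO^*(xp^2)\|\le C\bar\omega\,\Pi^{*2}/\sqrt T .
\end{equation}

Lemma \ref{lem:pop}(iv) for $P^*$ gives $\|\psi^*(p)\|\le C\rho^*$ and $\bO^*_{WW}(p)\succeq\bm I/M$. By (\ref{eq:close}), the vector $\bO^*_{WW}(p)(\beta^*-\beta)$ is within $C\rho^*$ of $\psi(p)-\psi^*(p)$. Now apply Lemma \ref{lem:pop}(iv) to $P$ with index $i$. Since $c_{i+1}\le c_{j+1}\le\rho$ and $(\lambda_k\sigma)^{-1/2}\le C\rho^*$,
\begin{equation}\label{eq:left}
\|\beta-\beta^*\|\le C(\rho+\rho^*)+C\Big\|\sum_{l\le i}p(\ell_l)u_lw_l\Big\| .
\end{equation}
Only terms with $\sigma\le\ell_l<\bar\omega$ are nonzero, so we may assume that $\bar\omega=\omega$. For these terms $|p(\ell_l)|\le C\Pi^*$. By Lemma \ref{lem:pop}(iii) and (\ref{eq:small}), they also satisfy
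\[|u_l|\le C(\kappa+\sigma^{-1})\sqrt{\ell_l/\lambda_k}+CT^{-1/2}.\]
The last norm in (\ref{eq:left}) is thus at most $C(\kappa+\sigma^{-1})\lambda_k^{-1/2}V+C\rho^*$, where
\[V^2=\sum_{l=1}^N\ell_lp(\ell_l)^2\|w_l\|^2=\tr\,\bO_{WW}(xp^2).\]
Under $P^*$, the polynomial vanishes at the first $j^*$ eigenvalues and lies in $[0,1]$ at the others. Lemma \ref{lem:pop}(i) gives $V^{*2}\le C(\lambda^*_{j^*+1}+\sigma^{-1})\le C\sigma$, and so
\[(\kappa+\sigma^{-1})\lambda_k^{-1/2}V^*\le C\{c^*_{j^*+1}+(\lambda_k\sigma)^{-1/2}\}\le C\rho^* .\]
Finally, (\ref{eq:close}) and (\ref{eq:small}) give
\[\lambda_k^{-1/2}(V-V^*)\le C(\omega/\lambda_k)^{1/2}\,\Pi^*T^{-1/4}\le C\Pi^*/\sqrt T\le C\rho^* .\]
This proves (\ref{eq:modulus}). $\Box$

\section{Implications for Root-$T$ Estimation}

Propositions \ref{prop:lower} and \ref{prop:upper} show that $\rho$ is the minimax rate. By the second expression in (\ref{eq:rho}), an irrelevant factor is harmless if it is cheap either to ignore or to adjust for. This leaves a window of harmful strengths.

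\begin{proposition}\label{prop:window}
Suppose that (\ref{eq:regime}) holds and $m=r-k\ge1$.
\begin{itemize}
\item[i.] Let $\kappa=N^{-\nu}$ with $0\le\nu\le\infty$. The minimax rate over $\mathcal P$ is $T^{-1/2}$ if and only if $\tau\le2\alpha_k$ and no $j>k$ satisfies
\[\alpha_k-\max\Big\{\frac\tau2,\ \tau-2\nu\Big\}<\alpha_j<\max\Big\{\tau-\alpha_k,\ \frac{1-\tau}2\Big\}.\]
Otherwise it is slower by a power of $N$.
\item[ii.] The supremum of $\rho$ over the exponents $\alpha_{k+1},\dots,\alpha_r$ is of order
\[
\frac1{\sqrt T}+N^{-2\alpha_k/3}\quad\text{if }\kappa=0,\qquad
\frac1{\sqrt T}\Big(1+\frac{\sqrt{NT}}{N^{\alpha_k}}\Big)^{\frac m{2m+1}}+N^{-\alpha_k/2}\quad\text{if }\kappa=1 .
\]
\item[iii.] The minimax rate is $T^{-1/2}$ for every choice of $\alpha_{k+1},\dots,\alpha_r$ if and only if $\alpha_k\ge3\tau/4$ when $\kappa=0$, and if and only if $\alpha_k\ge(1+\tau)/2$ when $\kappa=1$.
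\end{itemize}
\end{proposition}

\paragraph{Proof:} (i) We have $A_k=O(T^{-1/2})$ exactly when $\tau\le2\alpha_k$. The left inequality says that $\sqrt Tc_j$ diverges, and the right one says that $\sqrt TA_j$ diverges. All these quantities have the order of powers of $N$.

(ii) We have $\Pi_j\le(1+\omega/\lambda_j)^m$, with equality when $j=r$ and the irrelevant strengths coincide. The supremum is therefore of the order of
\[
A_k+\sup_{1\le x\le\lambda_k}\min\Big\{\kappa\sqrt{\frac x{\lambda_k}}+\frac x{\lambda_k},\ \frac1{\sqrt{\lambda_kx}}+\frac{(\omega/x)^m}{\sqrt T}\Big\}.
\]
Let $\kappa=0$. For $x\le\omega$ the first entry is at most $T^{-1/2}$. For $x>\omega$ so is the term involving $\omega$. What remains is $\min\{x/\lambda_k,(\lambda_kx)^{-1/2}\}$, which peaks at $x=\lambda_k^{1/3}$.

Let $\kappa=1$. The term $(\lambda_kx)^{-1/2}$ contributes $\lambda_k^{-1/2}$, at $x=1$. The curves $\sqrt{x/\lambda_k}$ and $T^{-1/2}(\omega/x)^m$ cross at height $T^{-1/2}(T\omega/\lambda_k)^{m/(2m+1)}$. If they cross outside $[1,\lambda_k]$, this height is at most $\lambda_k^{-1/2}+T^{-1/2}$.

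(iii) For $\nu=\infty$, the window is $(\alpha_k-\tau/2,\tau-\alpha_k)$, because $\alpha_k\ge1/2$. It is empty if $\alpha_k\ge3\tau/4$ and contains $\alpha_k/3$ otherwise. For $\nu=0$, it misses $(0,\alpha_k]$ exactly when $\alpha_k\ge\tau$ and $\alpha_k\ge(1+\tau)/2$. The second inequality implies the first, since $\alpha_k\le1$. In both cases $\tau\le2\alpha_k$ follows. $\Box$

\bigskip
With orthogonal loadings, the worst irrelevant factor has one third of the exponent of the last relevant one. Orthogonality in the limit is much weaker than exact orthogonality. For instance, if $T\asymp N$ and $\kappa=1/\log N$, then (\ref{eq:rho}) shows that root-$T$ estimation fails whenever $r>k$ and $\alpha_k+\alpha_r<1$.

We end with a comparison to related work. Gon\c{c}alves and Perron (2014) derive the bias of the two-step estimator under strong factors. Jiang, Uematsu and Yamagata (2023, 2025) treat heterogeneous strengths, using all $r$ components and requiring $\alpha_r>1/2$. The order $(\lambda_k\lambda_j)^{-1/2}$ can already be seen in the entries of the bias matrix in Theorem 2 of their 2025 paper. Liao, Tong, Wang and Xiu (2026) allow more than $r$ components. Choi and Yuan (2024) and Fan, Yan and Zheng (2024) remove the threshold $1/2$ for the factor estimates themselves, up to rotation, under stronger conditions on the errors. These results give sufficient conditions for particular estimators. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study the limits that weak factors place on inference in other panel models. We are not aware of an earlier lower bound for a regression from which the weaker factors are excluded.

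Several tools are borrowed. Unbiased estimation of $\bm\Gamma'\bS^{q-1}\bm\Gamma$, followed by polynomial approximation, is the method of Kong and Valiant (2018), whose bounds scale with $\|\bS\|_{sp}$. Lemma \ref{lem:var} is needed because the eigenvalues here diverge at different rates. The reduction to (\ref{eq:modulus}) follows Donoho and Liu (1991). Lemma \ref{lem:chain} combines the bidiagonalization of Golub and Kahan (1965), applied to Gaussian matrices as in Dumitriu and Edelman (2002), with the second moment method for spiked models (see Perry, Wein, Bandeira and Moitra, 2018). Tracking overlaps along successive matrix--vector products is in the spirit of Simchowitz, El Alaoui and Recht (2018).

\section{Conclusion}

The strengths of the factors in a regression do not by themselves determine how well it can be estimated. Under (\ref{eq:regime}) and Assumptions A and B, each of the other factors in the panel imposes the smaller of two costs, that of ignoring it and that of adjusting for it, and no estimator avoids both.

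The lower bound also indicates which further assumptions could help. Lemma \ref{lem:tilt} is unavailable if the exclusion restriction is imposed on factors for which both $\bS_F$ and $\bL'\bL$ are diagonal, the type of normalization used by Freyaldenhoven (2022). The examples of Section 3.2 are unavailable if $\bS_e$ is known to be diagonal, although those of Section 3.3 remain. We have not determined the rates in these smaller classes or for $\alpha_k<1/2$. A practical estimator that attains $\rho$ when $N$ is much larger than $T$ is also left open.

\section*{Appendix}

\paragraph{Proof of Lemma \ref{lem:chain}:} The notation in this proof is local. Write $\bm Y=\bm\Xi\bm J\bm L'+\bm E$. Here $\bm\Xi=(\xi_0,\dots,\xi_m)$, the columns of $\bm L$ are $\sqrt{d_l}\,o_l$, and column $l$ of $\bm J$ has ones in rows $l-1$ and $l$ and zeros elsewhere. Put $\pi_l=\theta_1\cdots\theta_l$ and $\pi_0=1$. Fix $K$ such that $\theta_1^K\le T^{-1/2}$ for large $N$.

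\emph{Step 1: bidiagonalization.} Start from $u_1=\xi_0/\|\xi_0\|$, and define unit vectors and positive scalars by
\[a_iv_i=\bm Q_{i-1}\bm Y'u_i\quad(i\le K),\qquad b_iu_{i+1}=\bm P_i\bm Yv_i\quad(i<K).\]
Here $\bm P_i$ projects off $u_1,\dots,u_i$ and $\bm Q_i$ projects off $v_1,\dots,v_i$. Condition on $\bm\Xi$, $\bm L$ and the quantities computed so far. Just before $v_i$ is computed, $\bm P_{i-1}\bm E\bm Q_{i-1}$ is standard Gaussian on its subspace. Indeed, computing $a_iv_i$ reveals only its row in direction $u_i$, leaving $\bm P_i\bm E\bm Q_{i-1}$ untouched. Computing $b_iu_{i+1}$ then reveals only the column of the latter matrix in direction $v_i$.

Consequently $a_i^2$ and $b_i^2$ are conditionally noncentral chi-square, with $N_0-i+1$ and $T-i$ degrees of freedom. Thus $\sqrt{N_0}/a_i$ and $\sqrt T/b_i$ are $O_p(1)$.

\emph{Step 2: overlaps.} Let $f_i=\bm\Xi'u_i/\sqrt T$, with coordinates $0,\dots,m$, and $g_i=\bm L'v_i$, with coordinates $1,\dots,m$. With $\bm\Theta=\diag(\theta_1,\dots,\theta_m)$,
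\begin{align*}
g_i&=\frac{\sqrt{N_0}}{a_i}\Big[\Big(\bm\Theta-\sqrt{T/N_0}\sum_{s<i}g_sg_s'\Big)\bm J'f_i+\frac{\bm L'\bm Q_{i-1}\bm E'u_i}{\sqrt{N_0}}\Big],\\
f_{i+1}&=\frac{\sqrt T}{b_i}\Big[\Big(\frac{\bm\Xi'\bm\Xi}T-\sum_{s\le i}f_sf_s'\Big)\bm Jg_i+\frac{\bm\Xi'\bm P_i\bm Ev_i}T\Big].
\end{align*}
For large $N$, $\sqrt{T/N_0}\le\theta_1\le1$ and hence $d_1/N_0\le1/T$. By Step 1, both noise terms are $O_p(T^{-1/2})$. So are $\bm\Xi'\bm\Xi/T-\bm I$ and $f_1-(1,0,\dots,0)'$. By induction all $f_i$ and $g_i$ are $O_p(1)$. With $g_{i,0}=g_{i,m+1}=0$, it follows that
\begin{align*}
|g_{i,l}|&\le O_p(1)\Big\{\theta_l(|f_{i,l-1}|+|f_{i,l}|)+\sum_{s<i}|g_{s,l}|+T^{-1/2}\Big\},\\
|f_{i+1,l}|&\le O_p(1)\Big\{|g_{i,l}|+|g_{i,l+1}|+\sum_{s\le i}|f_{s,l}|+T^{-1/2}\Big\}.
\end{align*}
Induction on $i$ shows that $f_{i,l}$ and $g_{i,l}$ are $O_p(\pi_l+T^{-1/2})$. The recursions also give
\[\|g_i\|\le O_p(1)(\theta_1\|f_i\|+T^{-1/2}),\qquad \|f_{i+1}\|\le O_p(1)(\|g_i\|+T^{-1/2}).\]
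With $\bm U=(u_1,\dots,u_K)$, we conclude that
\begin{equation}\label{eq:overlap}
\|\bm U'\xi_m\|=O_p(\sqrt T\pi_m+1),\qquad\|g_K\|=O_p(T^{-1/2}).
\end{equation}

\emph{Step 3: change of basis.} Complete $\bm U$ and $\bm V=(v_1,\dots,v_K)$ to orthogonal matrices, drawing the completions $\bm U_\perp$ and $\bm V_\perp$ uniformly and independently. The law $\mathcal L_h$ is invariant under $(\xi_0,\eta,\bm Y)\mapsto(\bm O\xi_0,\bm O\eta,\bm O\bm Y\bm R')$ for orthogonal $\bm O,\bm R$. Applying independent uniform rotations to the data expressed in the new bases therefore reproduces $\mathcal L_h$. So it suffices to compare the laws of the data in the new bases.

Let $\mathcal F$ be generated by $\bm\Xi$, $\bm L$ and the quantities of Step 1. Their joint law is free of $h$. The matrix $\bm U'\bm Y\bm V$ is bidiagonal with entries $a_i,b_i$. Also $\bm U'\bm Y\bm V_\perp=0$, and $\bm U_\perp'\bm Yv_i=0$ for $i<K$. The only coordinates that are not $\mathcal F$-measurable are thus
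\[\mathcal D_1=\bm U'\eta,\qquad \mathcal D_2=(\bm U_\perp'\eta,\ \bm U_\perp'\bm Yv_K,\ \bm U_\perp'\bm Y\bm V_\perp).\]
They are independent given $\mathcal F$, and $\mathcal D_1\sim N(h\bm U'\xi_m,\bm I_K)$. The conditional distance between the two laws of $\mathcal D_1$ is at most $\min\{1,|h|\|\bm U'\xi_m\|\}$. By (\ref{eq:overlap}), its mean is eventually below $1/8$ if $\varepsilon_0$ is small.

\emph{Step 4: the remainder.} Given $\mathcal F$, the array $\mathcal D_2$ is standard Gaussian noise plus an independent signal $(\bm O\mu_1,\bm O\mu_2,\bm O\bm S\bm R')$. Here $\bm O$ and $\bm R$ are independent uniform orthogonal matrices of orders $n_1=T-K$ and $n_2=N_0-K$. The quantities $\mu_1,\mu_2,\bm S$ are $\mathcal F$-measurable, $\bm S$ has rank at most $m$, and
\[\|\mu_1\|^2\le h^2\|\xi_m\|^2=o_p(\sqrt T),\qquad\|\mu_2\|^2\le\|\bm\Xi\bm Jg_K\|^2=O_p(1),\]
\[\|\bm S\|_{sp}^2=O_p(Td_1)=o_p(\sqrt{TN_0}).\]
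The second moment of the likelihood ratio of $\mathcal D_2$ with respect to pure noise is
\[E_{\bm O,\bm R}\exp\{\mu_1'\bm O\mu_1+\mu_2'\bm O\mu_2+\tr(\bm S'\bm O\bm S\bm R')\}.\]
After a singular value decomposition of $\bm S$, the exponent is a sum of at most $m^2+2$ terms. Each is distributed as $\|\mu_i\|^2O_{11}$ or as $sO_{11}R_{11}$ with $0\le s\le\|\bm S\|_{sp}^2$. The variable $O_{11}$ is symmetric, with even moments no larger than those of $N(0,1/n_1)$, and similarly for $R_{11}$. Hence
\[Ee^{sO_{11}}\le e^{s^2/(2n_1)},\qquad Ee^{sO_{11}R_{11}}\le\Big(1-\frac{s^2}{n_1n_2}\Big)^{-1/2}\quad\text{for }s^2<n_1n_2 .\]
By H\"older's inequality the second moment tends to one in probability. For both values of $h$, the conditional law of $\mathcal D_2$ is therefore within $o_p(1)$ of pure noise in total variation. Averaging over $\mathcal F$ completes the proof. $\Box$

\paragraph{Proof of Lemma \ref{lem:var}:} We construct one sequence of operations from the two models and analyze it under $P$. The analysis under $P^*$ is identical. The blocks are independent throughout.

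\emph{Step 1: one update.} Extend $\phi_1,\dots,\phi_N$ to an orthonormal basis $\phi$ of the span of $(X_t,Z_t)$, giving the new elements the eigenvalue $\ell_l=0$. Let $\bm S=\diag(\ell_l)$, and let $\hat{\bm I}_i$ be the average of $\phi\phi'$ over block $i$. An \emph{update at} $x\in[1,\infty]$ uses the next unused block to replace a coordinate vector $R$ by
\[R^+=R-x^{-1}\bm S\hat{\bm I}_iR=(\bm I-\bm S/x)R-x^{-1}\bm S(\hat{\bm I}_i-\bm I)R .\]
Let $\zeta_1,\zeta_2$ be the coordinate vectors of two elements of $Z_t$. Start at $R=\zeta_2$, perform at most $L$ updates, and form $\zeta_1'\hat{\bm I}_{L+1}R$. Expanding the product shows that this equals $t'\hat\mu$, where $t$ depends only on the two elements and the update points, and $\|t\|_1\le2^L$. Its mean is the corresponding entry of $\bO(p)$, where $p(0)=1$ and the zeros of $p$ are the finite update points.

The last term of $R^+$ has conditional mean zero. By B.i, its covariance matrix is at most $M(nx^2)^{-1}E\|R\|^2\,\bm S^2$. Call a coordinate \emph{high} if $\ell_l\ge\bar\omega$. There are at most $\bar r$ of these. Let $R_\circ$ collect the others, and put
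\[b(R)=E\|R_\circ\|^2+n\|\Var(R_\circ)\|_{sp}.\]
The squared eigenvalues of these other coordinates sum to at most $\bar r\bar\omega^2+NM^2\le Cn\bar\omega^2$. Therefore
\begin{align}
E(R_l^+)^2&\le(1-\ell_l/x)^2ER_l^2+M(\ell_l/x)^2E\|R\|^2/n,\label{eq:high}\\
b(R^+)&\le(1+\bar\omega/x)^2b(R)+C(\bar\omega/x)^2E\|R\|^2.\label{eq:low}
\end{align}

Say that $R$ is \emph{rough at level} $B$ if $b(R)\le B$ and $ER_l^2\le B(\ell_l/\bar\omega)^2$ for all high $l$. Say that it is \emph{clean at level} $B$ if $b(R)\le B$ and $ER_l^2\le B/n$ for all high $l$. The starting vector is rough at level $C$. By (\ref{eq:high}) and (\ref{eq:low}), an update at $x$ turns a vector that is clean at level $B$ into one that is rough at level $CB(1+\bar\omega/x)^2$.

\emph{Step 2: cleaning.} We construct a bounded sequence of updates that turns any vector that is rough at level $B$ into one that is clean at level $CB$. List the eigenvalues of both models that are at least $\bar\omega$ as $y_1\ge\dots\ge y_s$, so that $s\le2\bar r$. If $s=0$, there is nothing to do. Let $m_l$ be the second moment of the coordinate associated with $y_l$ if that eigenvalue comes from $P$, and zero otherwise.

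Keep integer counters $h_1,\dots,h_s$, initially zero, and put $U_l=(y_l/\bar\omega)^2n^{-h_l}$. While $\max_lU_l>1/n$, do the following: pick a maximizer $i$, update at $y_i$, set $h_l$ to the current value of $h_i$ for all $l<i$, and then increase $h_i$ by one. This rule depends only on the list, $\bar\omega$ and $n$. It preserves the property
\begin{equation}\label{eq:counter}
h_{l'}\le h_l+1\qquad\text{for }l<l' .
\end{equation}

For large $N$ we have $y_1^2\le N^3\le n^{6/\tau}$. A counter is then increased only when it is below $1+6/\tau$. Each update increases $(h_s,\dots,h_1)$ in the lexicographic order. Hence the procedure stops after at most $L_0=\lceil3+6/\tau\rceil^{2\bar r}$ updates.

We claim that at every stage
\[b(R)\le CB,\qquad m_l\le CB(U_l+1/n)\quad\text{for all }l,\]
where $C$ grows by a bounded factor at each update. This holds initially. Suppose that it holds before an update at $y_i$. As $U_i$ is maximal, $E\|R\|^2\le CB(1+U_i)$. Since $(\bar\omega/y_i)^2(1+U_i)\le2$, (\ref{eq:low}) gives $b(R^+)\le CB$. For the high coordinates, use (\ref{eq:high}) and $U_i>1/n$. In terms of the old counters,
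\begin{align*}
l<i:&\quad m_l^+\le CB(y_l/y_i)^2U_i=CB(y_l/\bar\omega)^2n^{-h_i},\\
l=i:&\quad m_i^+\le CB(U_i/n+1/n),\\
l>i:&\quad m_l^+\le m_l+CB\{1/n+(y_l/\bar\omega)^2n^{-h_i-1}\}\le CB(U_l+1/n),
\end{align*}
where the last inequality uses (\ref{eq:counter}). These are the claimed bounds for the new counters. When the procedure stops, all $U_l\le1/n$, so $R$ is clean at level $CB$.

\emph{Step 3: assembly.} Let $\chi$ be the product of the terms $1-x/y_i$ over the updates of Step 2. Clean the starting vector. Then update at $x_1,\dots,x_q$ in turn, cleaning after each. This takes at most $L=(4\bar r+2)(L_0+1)$ updates, and its polynomial is the $p$ of the lemma. The final $R$ is clean at level $B=C\prod_i(1+\bar\omega/x_i)^2$. One more use of B.i gives
\[\Var(\zeta_1'\hat{\bm I}_{L+1}R)\le\Var(\zeta_1'R)+CE\|R\|^2/n\le CB/n .\]
Since $n\asymp T$, the lemma follows. $\Box$

\section*{References}
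\begingroup\small\parindent=0pt\parskip=4pt

Armstrong, T., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235. arXiv:2109.03773.

Cai, T., Z. Ma and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probability Theory and Related Fields} 161.

Choi, J. and M. Yuan (2024). High dimensional factor analysis with weak factors. arXiv:2402.05789.

Donoho, D. and R. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19.

Dumitriu, I. and A. Edelman (2002). Matrix models for beta ensembles. \emph{Journal of Mathematical Physics} 43.

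Fan, J., Y. Yan and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Freyaldenhoven, S. (2022). Factor models with local factors: Determining the number of relevant factors. \emph{Journal of Econometrics} 229.

Golub, G. and W. Kahan (1965). Calculating the singular values and pseudo-inverse of a matrix. \emph{SIAM Journal on Numerical Analysis} 2.

Gon\c{c}alves, S. and B. Perron (2014). Bootstrapping factor-augmented regression models. \emph{Journal of Econometrics} 182.

Jiang, P., Y. Uematsu and T. Yamagata (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. arXiv:2311.00625.

Jiang, P., Y. Uematsu and T. Yamagata (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

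Liao, Y., X. Tong, W. Wang and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Perry, A., A. Wein, A. Bandeira and A. Moitra (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. \emph{Annals of Statistics} 46.

Simchowitz, M., A. El Alaoui and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{Proceedings of STOC}.

Stock, J. and M. Watson (2002). Forecasting using principal components from a large number of predictors. \emph{Journal of the American Statistical Association} 97.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

\endgroup
\end{document}
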